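\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{deff}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rmk}{Remark}
\newtheorem*{conj}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\begin{frontmatter}

\title{The Markov Cluster Process as a Recurrent Correlation Network: Convergence and Chaos on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Markov cluster (MCL) process of van Dongen clusters a weighted graph by alternately squaring a stochastic matrix and raising its entries to a power $r>1$. A conjecture recorded in 2002 says that the process converges whenever the graph is undirected. We study it by reading MCL as a recurrent correlation network. The energy method for these networks proves the conjecture for vertex-transitive and distance-regular graphs when $r$ is an integer, and it singles out the vertex-by-vertex normalization as the only obstacle in general. We then use that normalization to disprove the conjecture for every $r>1$. On undirected weighted graphs of one fixed size, the iterates can visit two disjoint compact sets in any prescribed order. In particular, they can approach a cycle of any period, or no cycle at all.
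\end{abstract}

\end{frontmatter}

\section{Introduction}

Random walks tend to linger in densely connected parts of a graph. The Markov cluster (MCL) process turns this observation into a clustering algorithm \cite{dongen00,dongen08}. It alternates \emph{expansion}, which squares the transition matrix, with \emph{inflation}, which raises each transition probability to a power $r>1$ and renormalizes. The customary value is $r=2$. MCL is a standard tool in bioinformatics, where it is used to detect protein families and groups of orthologous genes \cite{enright02,li03}.

The basic theory is due to van Dongen \cite{dongen00,dongen08}. He established quadratic convergence near the idempotent limits that encode clusterings, and he showed that symmetric input gives iterates with real spectrum. He also found \emph{flip-flop states}, in which inflation exactly undoes expansion. On directed graphs the process can cycle, as a permutation matrix of order three shows. For symmetric input it is conjectured to converge always; see Enright, van Dongen, and Ouzounis \cite{enright02}. To our knowledge, this conjecture has been neither proved nor disproved.

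Our approach comes from associative memories. The recurrent correlation neural networks (RCNNs) of Chiueh and Goodman \cite{chiueh91} also alternate inner products with a nonlinearity. Valle and Lobo \cite{valle20} extended them to hypercomplex states and reduced their stability analysis to two facts. First, the activation potential is the gradient of a convex function. Second, the activation is a \emph{$\mathcal B$-function} \cite{castro20}: it selects the state that is best aligned with the potential under a bilinear form $\mathcal B$. Their hyperbolic-valued examples show that cycles can appear when the second fact fails.

In this paper we apply that analysis to MCL. Expansion is the gradient of a function that is convex on positive semidefinite matrices. Inflation, with one normalizing constant for the whole matrix, is a $\mathcal B$-function. This gives convergence, for integer $r$, on graphs whose vertices all receive the same normalization. On other graphs, the normalization acts as a state-dependent gain in the network. We use this gain to produce chaos, which refutes the conjecture for every $r>1$.

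Section \ref{sec:basic} defines the process. Section \ref{sec:energy} contains the energy argument, and Section \ref{sec:chaos} contains the counterexample. Examples follow in Section \ref{sec:examples}, and Section \ref{sec:concluding} lists what remains open.

\section{Basic Concepts on the Markov Cluster Process}\label{sec:basic}

Vectors are rows, and $e_k$ is the $k$th coordinate vector. We write $x\circ y$ for the entrywise product and $x^{\circ r}$ for the entrywise power. If $A$ is a nonnegative matrix without zero rows, $\Nm(A)$ is obtained by dividing each row by its sum. The column convention of \cite{dongen00} is the transpose of ours.

\begin{deff}[MCL process]
The MCL process with input $A$ and inflation $r>1$ is
\begin{equation}\label{eq:mcl}
M(0)=\Nm(A),\qquad M(t+1)=\Nm\big((M(t)^2)^{\circ r}\big).
\end{equation}
\end{deff}

\begin{conj}[\cite{enright02}]
If $A$ is symmetric, then the process converges.
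\end{conj}

We observe the process only after complete steps. Thus a flip-flop state is a fixed point of \eqref{eq:mcl} and counts as convergent.

It is convenient to group vertices into \emph{cells} of sizes $n_1,\dots,n_N$. Let $P$ be an $N\times N$ stochastic matrix, and put $M_{ab}=P_{ij}/n_j$ for $a$ in cell $i$ and $b$ in cell $j$. The step \eqref{eq:mcl} preserves this form and replaces $P$ by
\begin{equation}\label{eq:T}
T(P)=\Nm\Big(\big[w_j\,(P^2)_{ij}^{\,r}\big]_{i,j}\Big),\qquad w_j=n_j^{1-r}.
\end{equation}
A common factor in the $w_j$ has no effect. If $P=\Nm(W)$ with $W$ symmetric, then $M=\Nm(A)$ for the symmetric matrix $A_{ab}=W_{ij}/(n_in_j)$. Moreover, $T(P)=\Nm(W')$, where
\begin{equation}\label{eq:W}
W'_{ij}=w_iw_j\left(\sum_k\frac{W_{ik}W_{kj}}{\sum_lW_{kl}}\right)^{r}
\end{equation}
is again symmetric.

\section{Recurrent Correlation Networks and Homogeneous Graphs}\label{sec:energy}

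In this section $r\ge2$ is an integer and $q=1+1/r$. We take the state set $\mathcal S=\{x\in\R^d:x\ge0,\ \|x\|_q=1\}$ and the activation function
\[
\phi(h)=h^{\circ r}/\|h\|_{r+1}^{r}\in\mathcal S,\qquad h\ge0,\ h\ne0.
\]
By H\"older's inequality, $\phi(h)$ is the unique maximizer of $\langle h,\cdot\rangle$ on $\mathcal S$. Hence $\phi$ is a $\mathcal B$-function for the Euclidean inner product.

\begin{thm}\label{thm:energy}
Let $F$ be a homogeneous polynomial of degree $k\ge1$ with nonnegative coefficients. Let $x(0)\in\mathcal S$ satisfy $F(x(0))>0$, and let $x(t+1)=\phi(\nabla F(x(t)))$. If $F$ is convex on a convex set containing all the $x(t)$, then $x(t)$ converges.
\end{thm}

\begin{rmk}
The monotonicity of the energy $-F$ is the argument of \cite{chiueh91,valle20}. It also underlies generalized power methods \cite{kofidis02,journee10}. Since $\mathcal S$ is infinite, monotonicity alone does not give convergence. We complete it by the \L ojasiewicz method, as in \cite{absil05}.
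\end{rmk}

\begin{proof}
Let $x,x'$ be consecutive states, $h=\nabla F(x)$, and $\lambda=\|h\|_{r+1}$. Put $\gamma=2r/(r+1)\in(1,2)$ and write $x=y^{\circ\gamma}$, $x'=y'^{\circ\gamma}$. Then $y$ and $y'$ are nonnegative Euclidean unit vectors, and $h=\lambda y'^{\circ(2-\gamma)}$. The weighted AM--GM inequality gives
\[
y_i'^{\,2-\gamma}y_i^{\gamma}\le(2-\gamma)y_iy_i'+(\gamma-1)y_i^2 .
\]
Summing over $i$ and using convexity, we obtain
\begin{equation}\label{eq:increase}
F(x')-F(x)\ge\langle h,x'-x\rangle\ge\frac{\lambda}{r+1}\|y'-y\|_2^2 .
\end{equation}
The numbers $\lambda$ are bounded above, and $\lambda\ge\langle h,x\rangle=kF(x)\ge kF(x(0))$.

The function $E(y)=-F\big((|y|/\|y\|_2)^{\circ\gamma}\big)$ is semialgebraic and $C^1$ on $\R^d\setminus\{0\}$. At the current $y$, its gradient is the projection onto $y^\perp$ of the vector with entries $-\gamma\lambda y_i^{\gamma-1}y_i'^{\,2-\gamma}$. The number $y_i^{\gamma-1}y_i'^{\,2-\gamma}$ lies between $y_i$ and $y_i'$. Therefore
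\begin{equation}\label{eq:gradient}
\|\nabla E(y)\|_2\le\gamma\lambda\|y'-y\|_2 .
\end{equation}

Let $y_*$ be an accumulation point of $y(t)$. Then $E_t=E(y(t))-E(y_*)$ decreases to zero. If some $E_t$ vanishes, the sequence is eventually constant by \eqref{eq:increase}. Otherwise we use the \L ojasiewicz inequality for $C^1$ semialgebraic functions \cite{kurdyka98}: there are $\theta\in(0,1)$ and $C$ such that $|E(y)-E(y_*)|^{1-\theta}\le C\|\nabla E(y)\|_2$ on a ball centered at $y_*$. While $y(t)$ is in this ball, \eqref{eq:increase} and \eqref{eq:gradient} give
\[
E_t^\theta-E_{t+1}^\theta\ge\theta E_t^{\theta-1}(E_t-E_{t+1})\ge c\,\|y(t+1)-y(t)\|_2
\]
with a constant $c>0$. Sum this from a time at which both $\|y(t)-y_*\|_2$ and $E_t$ are small. The sequence then never leaves the ball and has finite length, so it converges.
\end{proof}

\begin{deff}[Homogeneous input]
A matrix is \emph{homogeneous} if it belongs to a linear space of symmetric matrices that is closed under squaring and entrywise products, and in which every matrix has equal row sums.
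\end{deff}

Vertex-transitive weighted graphs are homogeneous: take all symmetric matrices invariant under the group. So are distance-regular graphs, with or without a unit loop at every vertex: take the Bose--Mesner algebra.

\begin{thm}\label{thm:homogeneous}
For integer $r\ge2$, the MCL process converges on every homogeneous input.
\end{thm}

\begin{proof}
Let $A\neq0$ be any nonnegative symmetric matrix. In $\R^{n\times n}$, with entrywise norms, put $x(0)=\phi(A^2)$ and $x(t+1)=\phi(x(t)^2)$. By the Schur product theorem, every $x(t)$ is positive semidefinite. The polynomial $F(x)=\frac13\operatorname{tr}x^3$ has gradient $x^2$ at symmetric $x$. It is convex on the positive semidefinite cone, because its second derivative in a symmetric direction $H$ is $2\operatorname{tr}(xH^2)\ge0$. Also $F(x(0))>0$. By Theorem \ref{thm:energy}, $x(t)$ converges to a nonzero matrix.

If $A$ is homogeneous, all rows in \eqref{eq:mcl} are divided by the same number. Hence $M(t+1)=\Nm(x(t))$. The limit of $x(t)$ has equal, positive row sums, so $M(t)$ converges.
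\end{proof}

The first paragraph of this proof applies to every undirected graph. So, for integer $r$, a failure of convergence can come only from normalizing different rows differently.

\section{Chaos on Undirected Graphs}\label{sec:chaos}

From now on $r>1$ is any real number.

\begin{thm}\label{thm:main}
For every $r>1$ there are an integer $n$ and disjoint compact sets $\mathcal K_0,\mathcal K_1$ of $n\times n$ stochastic matrices with the following property. For every sequence $a_0,a_1,\ldots\in\{0,1\}$ there is a symmetric $n\times n$ matrix $A$ with positive entries whose MCL process satisfies
\[
M(t)\in\mathcal K_{a_t}\qquad\text{for all }t\ge0 .
\]
If the sequence has least period $p$, then $A$ can be chosen so that $M(t)$ approaches a cycle of least period $p$. If $r$ is an integer, $A$ can also be taken positive semidefinite.
\end{thm}

\begin{rmk}
If $M(t)$ approaches a cycle of period $p$, then $M(t+p)-M(t)\to0$, so $a_{t+p}=a_t$ for large $t$. Hence the conjecture fails even if approaching a periodic orbit is accepted as convergence.
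\end{rmk}

\begin{rmk}
In the construction, all rows but those of one cell form a constant memory $Q$. The remaining cell, which we call the \emph{probe}, follows the network
\begin{equation}\label{eq:network}
G_{Q,\omega}(X)=\omega\circ\big(X+(1+\|X\|_1)\,XQ\big)^{\circ r},\qquad X\in(0,\infty)^d .
\end{equation}
Suppose that the gain $1+\|X\|_1$ were a constant $\tau$, with $r$ an integer, $\omega$ constant, and $Q$ symmetric and positive semidefinite. Then Theorem \ref{thm:energy}, with $F(x)=\frac12x(I+\tau Q)x^T$, would show that the direction of $X$ converges. We therefore work with the varying gain, and choose a memory that delays and amplifies its fluctuations. The map \eqref{eq:network} preserves order; that monotonicity does not exclude complicated dynamics is an observation going back to Smale \cite{smale76}.
\end{rmk}

We first find chaos in \eqref{eq:network}. We then realize the memory as a fixed point of MCL on a directed graph. Finally, we show that the resulting orbits are limits of orbits with symmetric input.

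\subsection{Persistence of Bounded Orbits}

We use the sequence-space approach to hyperbolic orbits; see \cite{palmer88}. Let $\F$ be a map between Banach spaces. Call a set $Z$ of zeros of $\F$ \emph{regular} if $D\F$ is uniformly continuous within a fixed distance of $Z$, and the operators $D\F(z)$, $z\in Z$, have uniformly bounded inverses.

\begin{lem}\label{lem:persist}
Let $Z$ be regular and let $\delta>0$ be small enough. Suppose that $\tilde\F$ has a uniformly continuous derivative and is sufficiently $C^1$-close to $\F$ within distance $2\delta$ of $Z$. Then $\tilde\F$ has exactly one zero within distance $\delta$ of each $z\in Z$, and these zeros form a regular set.
\end{lem}

\begin{proof}
Uniformly in $z$, the map $v\mapsto v-D\F(z)^{-1}\tilde\F(v)$ has derivative of norm at most $1/2$ on the closed $\delta$-ball about $z$, and it moves $z$ by at most $\delta/2$. Apply the contraction principle. A Neumann series bounds $D\tilde\F^{-1}$.
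\end{proof}

Our maps act on bounded sequences indexed by $\Z$ and commute with the time shift. By uniqueness, a $p$-periodic zero continues to a $p$-periodic zero.

\begin{deff}[Horseshoe]\label{def:horseshoe}
A smooth self-map $G$ of $(0,\infty)^d$ \emph{has a horseshoe} if it has orbits $(y^a(t))_{t\in\Z}$, indexed by $a\in\{0,1\}^\Z$ and contained in one compact set, such that:
\begin{enumerate}
\item[(a)] for some coordinate $k$ and disjoint compact intervals $I_0,I_1$, we always have $y_k^a(t)\in I_{a_t}$;
\item[(b)] $y^a$ is $p$-periodic whenever $a$ is;
\item[(c)] the $y^a$ form a regular set of zeros of $y\mapsto\big(y(t+1)-G(y(t))\big)_t$ in $\ell^\infty(\Z,\R^d)$.
\end{enumerate}
\end{deff}

This property is unchanged by rescaling coordinates. By Lemma \ref{lem:persist}, it survives smooth perturbations of $G$ that are $C^1$-small on a compact neighborhood of the orbits, with slightly larger intervals.

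\subsection{A Chaotic Network}

Consider a finite rooted forest in which each root is its own parent. Its \emph{parent matrix} $S$ has $S_{kj}=1$ if $j$ is the parent of $k$, and $S_{kj}=0$ otherwise. The \emph{path} of a node consists of the node and its ancestors.

\begin{lem}\label{lem:network}
There are a forest and a positive vector $\omega$ such that $G_{S,\omega}$ has a horseshoe.
\end{lem}

\begin{proof}
We choose parameters $J,\varepsilon,m,\eta$, in this order.

\emph{Step 1: an interval map.} Let $J\ge2$ be an integer, and put
\[
\sigma=r^{J+1},\qquad\kappa=\frac{r-1}2,\qquad g(\xi)=r(\xi-\xi^\sigma)-\kappa,
\]
\[
I_0=\Big[\frac14,\frac{3r+1}{4r}\Big],\qquad I_1=\big[\sigma^{-1/(2\sigma)},1\big].
\]
We have $g(1/4)<1/4$ and $g(1)<0$. As $J\to\infty$, the values of $g$ at the other two endpoints tend to $(r+3)/4$ and $(r+1)/2$, which exceed $1$. Also, $g'\to r$ uniformly on $I_0$, while $g'\le r(1-\sqrt\sigma)$ on $I_1$.

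Fix $J$ so large that the intervals are disjoint, the image of each contains $[1/4,1]$, and $|g'|\ge\lambda>1$ on both. Let $g_i^{-1}:[1/4,1]\to I_i$ be the inverse branches. For $a\in\{0,1\}^\Z$, the map $\xi\mapsto\big(g_{a_t}^{-1}(\xi(t+1))\big)_t$ is a contraction of $[1/4,1]^\Z$. Its unique fixed point solves
\begin{equation}\label{eq:g}
\xi(t+1)-g(\xi(t))=0,\qquad\xi(t)\in I_{a_t},
\end{equation}
and is $p$-periodic if $a$ is. These solutions form a regular set, since the linearization of \eqref{eq:g} has an inverse of norm at most $1/(\lambda-1)$.

\emph{Step 2: a limiting network.} Let $L=m+J$. We name each node after its coordinate. With arrows pointing to parents, the forest is
\[
u_0\to u_1\to\dots\to u_{L+1}\to z,\qquad v_0\to v_1\to\dots\to v_L\to\hat z,\qquad v_*\to v_{m+1}.
\]
Its roots are $z$ and $\hat z$. Put $\tau=u_{L+1}+v_L+z$ and
\[
c=\frac{r^J}{\varepsilon},\qquad b=\varepsilon\,c^{-r^J},\qquad b_*=\frac{1-\varepsilon+\kappa\varepsilon^2}{(1-\varepsilon)^r}.
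\]
Define a map $G_0$, with primes denoting new values, by
\begin{gather*}
u_0'=u_0^r,\qquad v_0'=v_0^r,\qquad v_*'=c^{1-r}v_*^r,\\
u_{L+1}'=r\varepsilon^2(\tau u_L)^r,\qquad v_{m+1}'=\big(\tau(v_m+v_*)\big)^r,\qquad v_L'=b\,(\tau v_{L-1})^r,\\
z'=b_*\big(\tau(z+u_{L+1})\big)^r,\qquad\hat z'=(\tau v_L)^r,
\end{gather*}
and by $u_k'=(\tau u_{k-1})^r$ and $v_k'=(\tau v_{k-1})^r$ at all remaining nodes.

We look for orbits with $u_0=v_0=1$ and $v_*=c$. Write $\tau(t)=e^{\ell(t)}$. Let $U$ be the shift $(U\ell)(t)=\ell(t-1)$, and let $H_k=\sum_{j=1}^k(rU)^j$. The equations other than that of $z$ determine every coordinate except $z$ from $\ell$. In particular $u_m=v_m=\xi$, where $\xi=\exp(H_m\ell)$, and
\begin{align*}
v_L(t)&=\psi\big(\xi(t-J)\big)\,e^{(H_J\ell)(t)},\qquad\psi(\xi)=\varepsilon\big(1+\varepsilon\xi/r^J\big)^{r^J},\\
u_{L+1}(t)&=r\varepsilon^2\,\xi(t-J-1)^\sigma\,e^{(H_{J+1}\ell)(t)}.
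\end{align*}
Since $U$ is an invertible isometry of $\ell^\infty(\Z)$, the operator $H_m$ is invertible, with
\begin{equation}\label{eq:H}
H_m^{-1}=(rU)^{-1}(rU-1)\big((rU)^m-1\big)^{-1},\qquad\|H_m^{-1}\|\le\frac{r+1}{r(r^m-1)}.
\end{equation}
We may therefore take $\xi$, with values in $[1/8,2]$, as the unknown and put $\ell=H_m^{-1}\log\xi$. After substituting $z=\tau-v_L-u_{L+1}$, the equation of $z$ becomes $\F_m(\xi)=0$, where
\[
\varepsilon^2\F_m(\xi)(t)=v_L(t+1)+u_{L+1}(t+1)+b_*\tau(t)^r\big(\tau(t)-v_L(t)\big)^r-\tau(t+1).
\]

By \eqref{eq:H}, the map $\xi\mapsto\ell$ tends to zero in $C^1$ as $m\to\infty$. So, for fixed small $\varepsilon$, the map $\F_m$ converges in $C^1$ to the map $\F_\infty$ given by
\[
\varepsilon^2\F_\infty(\xi)(t+J)=\psi(\xi(t+1))+r\varepsilon^2\xi(t)^\sigma+b_*\big(1-\psi(\xi(t))\big)^r-1 .
\]
In $C^1([1/8,2])$ we have
\[
\psi(\xi)=\varepsilon+\varepsilon^2\xi+O(\varepsilon^3),\qquad b_*(1-\psi(\xi))^r=1-\varepsilon+\varepsilon^2(\kappa-r\xi)+O(\varepsilon^3).
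\]
Consequently, again in $C^1$,
\[
\F_\infty(\xi)(t+J)=\xi(t+1)-g(\xi(t))+O(\varepsilon).
\]
Apply Lemma \ref{lem:persist} twice, first with $\varepsilon$ small and then with $m$ large. We obtain a regular set of zeros of $\F_m$, as close as we wish to the solutions of \eqref{eq:g}. For these zeros $z$ is close to $1$, so they give orbits of $G_0$ in a compact subset of the open orthant. Conditions (a) and (b) of Definition \ref{def:horseshoe} hold, with the coordinate $u_m$.

To check (c), consider the linearized equations
\[
\dot y(t+1)-DG_0(y(t))\dot y(t)=f(t),\qquad f\in\ell^\infty,
\]
and replace the unknown $\dot z$ by $\dot\tau$. At each of the three leaves the operator is $U^{-1}-r$, which is invertible. At every other node except $z$, the equation gives the unknown explicitly in terms of $\dot\tau$, $f$, and the preceding nodes. Substitute these expressions into the equation of $z$. It then says that $D\F_m(\xi)\dot\xi$ equals a bounded linear function of $f$, where $\dot\xi=\xi\,H_m(\dot\tau/\tau)$. This determines $\dot\xi$, hence $\dot\tau$ and all other unknowns, with bounds uniform in $a$. Thus $G_0$ has a horseshoe.

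\emph{Step 3: rescaling.} Put $\alpha_k=2$ at the nodes $u_{L+1},v_L,z$, and $\alpha_k=1$ elsewhere. Substitute $X_k=\eta^{-\alpha_k}y_k$ in $G_{S,\omega}$. Then $1+\|X\|_1=\eta^{-2}(\tau+O(\eta))$. If $k$ is not a leaf, let $\beta_k$ be the largest $\alpha_j$ with $S_{jk}=1$, and let $s_k(y)$ be the sum of the $y_j$ over the nodes $j$ attaining this maximum. Since $2+\beta_k>\alpha_k$,
\[
X_k+(1+\|X\|_1)(XS)_k=\eta^{-2-\beta_k}\big(\tau s_k(y)+O(\eta)\big).
\]
At the two roots, $s_k$ equals $z+u_{L+1}$ and $v_L$, as in $G_0$. At a leaf, $(XS)_k=0$.

Let $b_k$ be the constant factor in the $k$th equation of $G_0$. Choose $\omega_k=b_k\eta^{(r-1)\alpha_k}$ at the leaves and $\omega_k=b_k\eta^{r(2+\beta_k)-\alpha_k}$ elsewhere. In the coordinates $y$, the map $G_{S,\omega}$ converges to $G_0$ in $C^1$ on compact sets as $\eta\to0$. It therefore has a horseshoe for small $\eta$.
\end{proof}

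\subsection{A Stationary Memory}

The parent matrix is not fixed by MCL, because squaring sends a node to its grandparent. However, inflation favors small cells. If cell sizes grow fast enough toward the roots, inflation can undo the extra step.

\begin{lem}\label{lem:memory}
Let a forest, positive numbers $\nu_k$, and $\delta>0$ be given. There are positive integers $K_k$ and a stochastic matrix $Q$ such that:
\begin{enumerate}
\item[(a)] $K_j$ divides $K_k$ whenever $j$ is the parent of $k$;
\item[(b)] row $Q_k$ is positive exactly on the path of $k$, and $\|Q_k-S_k\|_1\le\delta$;
\item[(c)] $Q$ is a fixed point of \eqref{eq:T} with $w_k=(\nu_k/K_k)^{1-r}$.
\end{enumerate}
\end{lem}

\begin{proof}
We proceed from the roots to the leaves. Along with $K_j$ and $Q_j$, we construct probability vectors $\pi^j(s)$, continuous in $s\in[0,1]$ and positive exactly on the path of $j$, such that
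\begin{equation}\label{eq:pi}
\|\pi^j(s)-e_j\|_1\le\delta/2,\qquad w\circ\big(\pi^j(s)(sI+Q)\big)^{\circ r}=\lambda_j(s)\,\pi^j(s).
\end{equation}
This relation involves only rows and weights on the path of $j$. The scalar $\lambda_j(s)$ is necessarily positive and continuous. At a root, take $K_j=1$ and $Q_j=\pi^j(s)=e_j$.

Let $k\ne j$ be a child of $j$. For small $s>0$, put $Q_k=se_k+(1-s)\pi^j(s)$. Then
\[
(Q^2)_k=s^2e_k+(1-s)\,\pi^j(s)(sI+Q).
\]
By \eqref{eq:pi}, row $k$ is fixed by \eqref{eq:T} exactly when
\begin{equation}\label{eq:wk}
w_k=s^{1-2r}(1-s)^{r-1}\lambda_j(s).
\end{equation}
The right side is continuous and tends to infinity as $s\to0$. Hence there are arbitrarily small $s$ for which it equals $(\nu_k/K_k)^{1-r}$ with $K_k$ a multiple of $K_j$. Condition (b) holds once $s\le\delta/4$.

It remains to construct $\pi^k(s')$ for $s'\in[0,1]$. We seek it in the form $(e_k+\zeta)/(1+\|\zeta\|_1)$, with $\zeta\ge0$ supported on the path of $j$. The equation in \eqref{eq:pi} becomes
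\[
\zeta=\frac{w\circ\big((1-s)\pi^j(s)+\zeta(s'I+Q)\big)^{\circ r}}{w_k(s+s')^r}.
\]
By \eqref{eq:wk}, the denominator is at least a constant times $s^{1-r}$. The numerator and its derivative in $\zeta$ are bounded for $\|\zeta\|_1\le\delta/4$, independently of $s$ and $s'$. So, for small $s$, the right side is a contraction of this set of vectors $\zeta$, uniformly in $s'$. Its fixed point is continuous in $s'$ and positive on the path of $j$. This gives \eqref{eq:pi} for $k$.
\end{proof}

\subsection{From Directed to Undirected Graphs}

\begin{lem}\label{lem:lift}
Let $\preceq$ be a partial order on the cells, and let $(P(t))_{t\ge0}$ be an orbit of $T$. Suppose that $P_{ij}(t)=0$ unless $i\preceq j$, and that $\inf_tP_{ij}(t)>0$ if $i\preceq j$. For every $\delta>0$ there is a nonnegative symmetric matrix $W$, with $W_{ij}>0$ for $i\preceq j$, such that
\[
\|T^t(\Nm(W))-P(t)\|\le\delta\,2^{-t}\qquad\text{for all }t\ge0.
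\]
\end{lem}

\begin{proof}
Number the cells so that $i\preceq j$ implies $i\le j$. Write $W_{ij}=\mu^{-\min(i,j)}B_{ij}$, with $B$ symmetric and $\mu>0$. Then
\begin{equation}\label{eq:chart}
\Nm(W)_{ij}=\frac{\mu^{(i-j)_+}B_{ij}}{D_i},\qquad D_i=\sum_j\mu^{(i-j)_+}B_{ij}.
\end{equation}
The step \eqref{eq:W} replaces $(B,\mu)$ by $(\Psi(B,\mu),\mu^r)$, where, for $i\le j$,
\[
\Psi(B,\mu)_{ij}=w_iw_j\left|\sum_k\mu^{(i-k)_++(k-j)_+}\frac{B_{ik}B_{kj}}{D_k}\right|^r .
\]
Since $r>1$, this formula defines a $C^1$ map wherever all $D_k>0$. This includes $\mu=0$ and matrices $B$ with entries of either sign.

We first lift the given orbit to $\mu=0$. Put $B_{ij}(t)=D_i(t)P_{ij}(t)$ for $i\le j$. The sum in $\Psi$ is then $D_i(t)(P(t)^2)_{ij}$. Thus $B(t)$ is an orbit of $\Psi(\cdot,0)$ provided that
\[
D_i(t+1)=Z_i(t)D_i(t)^r,\qquad Z_i(t)=w_i\sum_jw_j(P(t)^2)_{ij}^{\,r}.
\]
A bounded solution is $\log D_i(t)=-\sum_{s\ge0}r^{-s-1}\log Z_i(t+s)$.

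Split the entries with $i\le j$ into a first group, where $i\preceq j$, and a second group containing the rest. We claim that
\[
D_B\Psi(B(t),0)=\begin{pmatrix}\Lambda_t&\Gamma_t\\0&0\end{pmatrix},\qquad\sup_t\|\Lambda_t^{-1}\|<\infty .
\]
In the second group, $(P^2)_{ij}=0$ by transitivity. Since $r>1$, the derivative of $\Psi_{ij}$ vanishes there. When the second group is zero, we can use $(D,P)$ as coordinates on the first. The map is then $(D,P)\mapsto(D,P^2)$, followed by the diffeomorphism $B_{ij}\mapsto w_iw_jB_{ij}^r$ of the positive entries. The derivative $\dot P\mapsto P\dot P+\dot PP$ is injective, because $P$ is triangular with positive diagonal. So this block is invertible throughout the compact closure of the orbit, and the claim follows.

We now use the Lyapunov--Perron method. Choose $0<\rho\le1/2$ with $\rho\sup_t\|\Lambda_t^{-1}\|<1$, and give sequences the norm $\|\Delta\|_\rho=\sup_{t\ge0}\rho^{-t}\|\Delta(t)\|$. The linear equation
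\[
\Delta(t+1)=D_B\Psi(B(t),0)\Delta(t)+f(t)
\]
has the solution $\Delta=\mathcal Rf$ given by $\Delta_2(0)=0$, $\Delta_2(t+1)=f_2(t)$, and
\[
\Delta_1(t)=-\sum_{s\ge t}\Lambda_t^{-1}\cdots\Lambda_s^{-1}\big(\Gamma_s\Delta_2(s)+f_1(s)\big).
\]
The operator $\mathcal R$ is bounded for $\|\cdot\|_\rho$. Put $\mu_t=\mu_0^{r^t}$ and
\[
f_\Delta(t)=\Psi(B(t)+\Delta(t),\mu_t)-B(t+1)-D_B\Psi(B(t),0)\Delta(t).
\]
By uniform continuity of $D_B\Psi$, the map $\Delta\mapsto f_\Delta$ has an arbitrarily small Lipschitz constant on a small ball, provided that $\mu_0$ is small. Moreover, $\|f_0\|_\rho\le C\sup_t\rho^{-t}\mu_t\to0$ as $\mu_0\to0$. Hence $\Delta\mapsto\mathcal Rf_\Delta$ has a fixed point for small $\mu_0>0$, and its norm tends to zero with $\mu_0$.

The pairs $(B(t)+\Delta(t),\mu_t)$ form an exact orbit. At $t=0$, the entries of the first group are positive and those of the second group are zero. This defines $W$, and \eqref{eq:chart} gives the estimate.
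\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Take the forest and the vector $\omega$ from Lemma \ref{lem:network}. After a small perturbation, we may assume that $\omega_k=\nu_k^{1-r}$ with every $\nu_k$ rational. Apply Lemma \ref{lem:memory} with $\delta$ so small that $G_{Q,\omega}$ still has a horseshoe.

Choose a positive integer $n_0$ such that every $n_0\nu_k/K_k$ is an integer. For each node $k$, create $K_k$ cells $(k,i)$, $i\in\Z/K_k\Z$, each of size $n_0\nu_k/K_k$. Add a probe cell of size $n_0$. Up to a common factor, the weights in \eqref{eq:T} are the numbers $w_k$ of Lemma \ref{lem:memory}, and $1$ for the probe.

For $X\in(0,\infty)^d$, put $s=1/(1+\|X\|_1)$ and $x=sX$. Define a stochastic matrix $P[X]$ on the cells as follows:
\begin{itemize}
\item cell $(k,i)$ sends mass $Q_{kl}$ to $(l,i\bmod K_l)$, for each $l$ on the path of $k$;
\item the probe keeps mass $s$ and sends mass $x_l/K_l$ to each cell $(l,i)$.
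\end{itemize}
By Lemma \ref{lem:memory}(c), the map $T$ fixes all rows other than that of the probe. After squaring, the probe keeps $s^2$ and spreads the mass $(sx+xQ)_l$ evenly over the $K_l$ cells $(l,i)$. After inflation and before normalization, these two masses are $s^{2r}$ and
\[
K_lw_l\left(\frac{(sx+xQ)_l}{K_l}\right)^r=\nu_l^{1-r}(sx+xQ)_l^r .
\]
Dividing by $s^{2r}$, we find
\[
T(P[X])=P[G_{Q,\omega}(X)].
\]

The horseshoe therefore gives orbits $P^a(t)$ of $T$. The map $X\mapsto P[X]$ is continuous and injective. So the matrices $P^a(t)$ with $a_t=0$ and those with $a_t=1$ lie in two disjoint compact sets. Take disjoint compact neighborhoods of these sets among the stochastic matrices on the cells. Let $\mathcal K_0,\mathcal K_1$ be the corresponding sets of matrices on the vertices.

Order the cells by making the probe the least element and putting $(k,i)\preceq(l,i\bmod K_l)$ for $l$ on the path of $k$. Each orbit $P^a$ satisfies the hypotheses of Lemma \ref{lem:lift}. Extend the given sequence $a$ to $\Z$, periodically if it is periodic, and apply that lemma from time $-1$ with $\delta$ small. We obtain a symmetric matrix $W$ at time $-1$ whose orbit visits the prescribed sets and is asymptotic to $P^a$.

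The probe row of $W$ is positive. Hence the next matrix $W'$ in \eqref{eq:W} has only positive entries. Let $A$ be the corresponding matrix on the vertices. Then $M(t)\in\mathcal K_{a_t}$ for all $t\ge0$. If $a$ has least period $p$, then so does $P^a$, by Definition \ref{def:horseshoe}(a) and (b). If $r$ is an integer, \eqref{eq:W} and the Schur product theorem show that $W'$, and hence $A$, is positive semidefinite. \qed

\section{Examples}\label{sec:examples}

Both examples use $r=2$. The first shows that the limit in Theorem \ref{thm:homogeneous} need not be idempotent, even for an unweighted graph.

\begin{exmp}
Join two squares of a $50\times50$ board if they share a row or a column, and add a unit loop at every square. Up to a scalar, each iterate has the entry $\alpha$ on the diagonal, $1$ on edges, and $\beta$ elsewhere. Initially $(\alpha,\beta)=(1,0)$. Counting paths of length two gives
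\[
\alpha'=\left(\frac{\alpha^2+98+2401\beta^2}{2\alpha+48+98\beta+2352\beta^2}\right)^2,\qquad
\beta'=\left(\frac{2\alpha\beta+2+192\beta+2304\beta^2}{2\alpha+48+98\beta+2352\beta^2}\right)^2 .
\]
On the rectangle $[1,5]\times[0,0.01]$, the first fraction lies in $[1,2.2]$ and the second in $(0,0.09]$. So the rectangle is invariant. By Theorem \ref{thm:homogeneous} the process converges, and its limit has $0<\beta\le0.01$. At the limit, expansion replaces $\beta$ by $\sqrt\beta\ne\beta$. Thus the limit is a flip-flop state.
\end{exmp}

The second example shows the effect of the varying gain in a case that can be checked by hand.

\begin{exmp}
Take the chain $u_0\to u_1\to u_2\to\hat z$. Rescale as in Step 3 of Lemma \ref{lem:network}, with exponent $2$ at $u_0$ and $u_2$ and exponent $1$ elsewhere. For suitable weights the limiting network is
\[
u_0'=u_0^2,\qquad u_1'=(\tau u_0)^2,\qquad u_2'=\tfrac8{729}(\tau u_1)^2,\qquad\hat z'=(\tau u_2)^2,
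\]
where $\tau=u_0+u_2$. With $u_0=1$, the pair $(u_1,u_2)$ alternates between $(9,1/2)$ and $(9/4,2)$, while the gain alternates between $3/2$ and $3$. The multipliers of this cycle are $4$, $4$, $8/9$, and $0$. None equals $1$, so the cycle persists under small perturbations. Lemmas \ref{lem:memory} and \ref{lem:lift} then give an undirected graph on which MCL approaches a cycle of two complete steps.
\end{exmp}

\section{Concluding Remarks}\label{sec:concluding}

The convergence conjecture for the MCL process on undirected weighted graphs is false for every inflation parameter. It remains false if periodic limits are allowed. The energy of a recurrent correlation network explains where the failure comes from. For integer $r$, expansion and inflation with one common normalization converge on every undirected graph, and therefore MCL itself converges on homogeneous graphs.

Our counterexamples are large, and their real edge weights are tuned along expanding directions. They do not decide whether MCL converges for almost every symmetric input, or for every unweighted graph. We also do not know whether Theorem \ref{thm:homogeneous} holds for all non-integer $r$, where inflation can leave the positive semidefinite cone.

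\end{document}
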